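\documentclass[letterpaper, 11pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin = 1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{enumitem}
\usepackage[colorlinks = true, linkcolor = black, citecolor = black]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title[A short proof for critically damped Polyak stepsizes]{A short proof that critically damped Polyak stepsizes drift toward flat minima}
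\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
	Caporali, Altschuler, and Hanin proved that gradient descent with \textit{critically damped Polyak (CDP) stepsizes} approaches a manifold of minimizers at rate $k^{-1/2}$, while its projection onto the manifold descends the logarithm of the sharpness to leading order.
	We give a short proof of their theorem, consisting of two one-step lemmas and one induction.
	The main observation is that the reciprocal distance to the manifold, plus an explicit bounded correction, satisfies an additive recursion from the first iteration onward.
	This replaces the two-step expansions and the separate alignment phases of the original argument.
	The proof needs four derivatives of the loss instead of five, and it gives the dependence of the rate and the initialization radius on the damping.
\end{abstract}

\maketitle

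\section{Introduction} \label{sec:introduction}

The minimizers of an overparameterized loss $\cL$ often form a manifold $\cM$, and the stepsizes of gradient descent (GD) influence which of them is reached.
A common aim is to reach a flat minimum, meaning a point $p \in \cM$ where the largest Hessian eigenvalue $\lambda_1(p)$, called the sharpness, is small.
For this purpose Caporali, Altschuler, and Hanin \cite{CAH26} introduced the \textit{critically damped Polyak (CDP)} iteration
\begin{equation} \label{eq:cdp}
	\theta_{k+1} = \theta_k - \eta_\kappa(\theta_k) \nabla \cL(\theta_k), \qquad
	\eta_\kappa(\theta) = 4 e^{-\kappa \cL(\theta)} \frac{\cL(\theta)}{\norm{\nabla \cL(\theta)}^2},
\end{equation}
and proved the following result about it.

\begin{theorem}[Informal, \cite{CAH26}] \label{thm:informal}
	Let $\cL \geq 0$ grow quadratically away from $\cM = \cL^{-1}(0)$, with a simple top Hessian eigenvalue, and let $\kappa$ be large.
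	Consider a bounded CDP trajectory that starts near $\cM$ and has a component along the top eigenvector.
	Then the projections $p_k$ of its iterates onto $\cM$ satisfy
	\begin{equation*}
		\norm{\theta_k - p_k} \asymp k^{-1/2}, \qquad
		p_{k+1} = p_k - \norm{\theta_k - p_k}^2 \nabla^{\cM} \log \lambda_1(p_k) + \bigo{k^{-3/2}}.
	\end{equation*}
\end{theorem}

This paper gives a simpler proof; the formal statement is Theorem~\ref{thm:main}.
The difficulty is that damping is weak.
At distance $s$ from $\cM$, it reduces the distance by an amount of order $\kappa s^3$, while the cubic part of the loss can increase the distance by order $s^2$.
The larger effect cancels between consecutive steps once $\theta_k - p_k$ is aligned with the top eigenvector.

The proof in \cite[Appendix A]{CAH26}, which is the only earlier one we know, therefore works in stages.
A compactness argument brings the direction near the top eigenvector.
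A contraction argument then brings it into a thin cone, which is shown to be invariant.
Inside the cone, two third-order expansions of the update are composed, and their coefficients are identified through a one-dimensional comparison map and a parity argument.
These computations are made for a rational damping factor and then transferred to \eqref{eq:cdp}.
Three observations let us avoid this structure.
\begin{itemize}[label = {--}]
	\item \textit{An identity for the distance.}
	Expanding $\norm{\theta_{k+1} - p_k}^2$ cancels the quadratic part of the loss exactly, leaving the cubic term and the damping term in closed form.
	The stepsize is then needed only to leading order.
	\item \textit{A telescoping cubic term.}
	In the variable $1/s$, the cubic term is the increment of a bounded function, up to an error $\bigo{s + t}$.
	Here $t$ is the tangent of the angle to the top eigenvector.
	The estimate concerns one step and does not require $t$ to be small.
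	\item \textit{One inequality for alignment.}
	There are constants $A$ and $q < 1$ with $t_{k+1} - A s_{k+1} \leq q (t_k - A s_k)$.
	The initial misalignment thus contributes a geometric series to the error, and no entry time has to be estimated.
\end{itemize}

\subsection{Example}

Take $\cL(x) = \frac12 x^2 + \alpha x^3$ near $x = 0$, with $\kappa$ fixed.
One CDP step is $x^+ = -x + 2\alpha x^2 + (\kappa - 6\alpha^2) x^3 + \bigo{x^4}$, so
\begin{equation*}
	z \coloneqq \frac{1}{\abs{x}} + \alpha \sign x
	\qquad \text{satisfies} \qquad
	z^+ = z + (\kappa - 2\alpha^2) \abs{x} + \bigo{x^2}.
\end{equation*}
If $\kappa > 2\alpha^2$, then $z^2$ gains about $2(\kappa - 2\alpha^2)$ per step, which gives the rate $k^{-1/2}$.
If $\kappa < 2\alpha^2$, the origin repels, so a threshold on $\kappa$ is needed.
The general proof follows this computation.

\subsection*{Outline.}
Section~\ref{sec:prior} discusses earlier work, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:outline} explains the argument informally.
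The complete proof is in Appendix~\ref{sec:proof}, which also deduces convergence to a single minimizer.

\section{Prior Work} \label{sec:prior}

\textit{CDP stepsizes}.
The algorithm and the theorem are due to Caporali, Altschuler, and Hanin \cite{CAH26}.
So is the mechanism of alignment followed by cancellation between the two sides of $\cM$.
For losses that are exactly quadratic in the normal variable, they already use an exact distance identity and the contraction of component ratios \cite[Section 4 and Appendix B]{CAH26}.
We carry these two tools over to general losses.
Our contribution is the corrected recursion for $1/s$ and its combination with the inequality for $t - As$, which take the place of the six statements A.5--A.10 of their paper.

\textit{Normalized gradient descent}.
Arora, Li, and Panigrahi \cite{ALP22} showed that perturbed normalized GD aligns with the top eigenvector and, in the small-stepsize limit, follows gradient flow on $\log \lambda_1$ along $\cM$.
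Our drift computation uses the relation between $\nabla \lambda_1$ and the third derivative of the loss, as do their work and that of Damian, Nichani, and Lee \cite{DNL23}.
Josz \cite{Jos26} treats diminishing stepsizes by means of Lyapunov functions.

\textit{Edge of stability}.
For a constant stepsize, MacDonald et al.\ \cite{MMP25} and MacDonald and Vidal \cite{MV26} derive normal forms near flat minima and obtain a $k^{-1/2}$ rate at the critical stepsize.
Gan \cite{Gan26} also studies this regime as a flip bifurcation.
These results concern a smooth update map, whereas the CDP map is in general not differentiable on $\cM$.

\textit{Classical techniques}.
Expanding the squared distance to a minimizer is the usual first step in analyzing Polyak's rule \cite{Pol69}.
Reciprocal coordinates are standard at neutral fixed points \cite[\S 10]{Mil06}.
Our bounded correction is a version of the change of variables that removes the quadratic term at a flip bifurcation \cite[Chapter 4]{Kuz98}.
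The proof of Corollary~\ref{cor:convergence}(1) follows a familiar argument from stochastic approximation; see \cite[Section 4.3]{BCN18}.

\section{Main result} \label{sec:main}

Let $\cM \subset \real^d$ be a manifold of minimizers of $\cL$, of codimension $m$.
For $p \in \cM$, let $H(p)$ be the restriction of $\nabla^2 \cL(p)$ to the normal space $N_p\cM$.
Denote its eigenvalues by $\lambda_1(p) \geq \dots \geq \lambda_m(p)$, and let $v_1(p)$ be a unit eigenvector for $\lambda_1(p)$.
We write $\nabla^{\cM}$ for the Riemannian gradient on $\cM$.

\begin{definition} \label{def:loss}
	A loss $\cL \in C^4(\real^d, \real)$ is \textit{locally quadratic near its minima} if
	\begin{itemize}[label = {--}]
		\item its minimum is $0$, and $\cM = \cL^{-1}(0)$ is a $C^3$ submanifold of codimension $m \geq 1$;
		\item at each $p \in \cM$, the operator $H(p)$ is positive definite and $\lambda_1(p)$ is simple.
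	\end{itemize}
\end{definition}

This is \cite[Definition 3.1]{CAH26} with weaker smoothness requirements.
On a neighborhood $U$ of $\cM$, each point has \textit{tubular coordinates} $\theta = p + n$, where $p$ is its unique nearest point on $\cM$ and $n \in N_p\cM$.

\begin{theorem} \label{thm:main}
	Let $\cL$ satisfy Definition~\ref{def:loss} and let $K \subset \real^d$ be compact.
	There are constants $\kappa_0 \geq 1$ and $c, C > 0$, depending only on $\cL$ and $K$, such that the following holds for all $\kappa \geq \kappa_0$ and $\delta > 0$.
	Let $\theta_0$ have tubular coordinates $p_0 + n_0$ with
	\begin{equation*}
		0 < \norm{n_0} \leq \rho_0 \coloneqq \frac{c}{\kappa + 1/\delta}, \qquad
		\abs{\ip{n_0}{v_1(p_0)}} \geq \delta \norm{n_0},
	\end{equation*}
	and suppose that the iterates $\theta_k$, $k \geq 0$, of \eqref{eq:cdp} stay in $K$.
	Then every iterate has tubular coordinates $\theta_k = p_k + n_k$, and for all $k \geq 1$,
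	\begin{gather}
		C^{-1} \bigl(\norm{n_0}^{-2} + \kappa k\bigr)^{-1/2} \leq \norm{n_k} \leq C \bigl(\norm{n_0}^{-2} + \kappa k\bigr)^{-1/2}, \label{eq:main_rate} \\
		\bigl\lVert p_{k+1} - p_k + \norm{n_k}^2 \nabla^{\cM} \log \lambda_1(p_k) \bigr\rVert \leq C k^{-3/2}. \label{eq:main_drift}
	\end{gather}
\end{theorem}

We compare this statement with the original one.
\begin{itemize}[label = {--}]
	\item Since $\kappa \geq 1$, \eqref{eq:main_rate} gives $\norm{n_k} \leq C/\sqrt{k}$.
	Theorem~\ref{thm:main} therefore contains the main theorem \cite[Theorem 3.2]{CAH26}, with $k_0 = 1$.
	It also contains the accompanying assertion that the constants in the estimates do not depend on $\kappa$.
	\item The hypotheses of confinement to $K$ and of initial alignment are those of \cite{CAH26}.
	\item The convergence theorem \cite[Theorem A.3]{CAH26} follows as well; see Corollary~\ref{cor:convergence} and Remark~\ref{rem:scope}.
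\end{itemize}

\section{Proof outline} \label{sec:outline}

Write $n = su$ with $\norm{u} = 1$, and mark quantities after one step by a superscript $+$.
The definition of the stepsize $\eta = \eta_\kappa(\theta)$ says that $\eta \norm{\nabla \cL}^2 = 4 e^{-\kappa \cL} \cL$.
Expanding $\norm{n - \eta \nabla \cL}^2$ therefore gives the exact identity
\begin{equation} \label{eq:identity}
	\norm{\theta^+ - p}^2 = s^2 - 2\eta \Bigl[ \bigl(\ip{\nabla \cL}{n} - 2\cL\bigr) + 2 \bigl(1 - e^{-\kappa \cL}\bigr) \cL \Bigr],
\end{equation}
where $\cL$ and $\nabla \cL$ are evaluated at $\theta$.
The first term in the bracket vanishes for a quadratic form in $n$, so its expansion starts with the cubic part of the loss.
The second term is the damping.
In the variable $1/s$, the identity becomes
\begin{equation*}
	\frac{1}{s^+} = \frac{1}{s} + 2b + \kappa \lambda_1(p) s + \bigo{s + t}, \qquad
	b = \frac{\nabla^3 \cL(p)[u, u, u]}{6 \lambda_1(p)}.
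\end{equation*}
The step reverses $u$ up to $\bigo{s + t}$, and $b$ is odd in $u$.
Hence $2b = b - b^+ + \bigo{s + t}$, and the cubic term telescopes.

On the direction $u$, the step acts like a shifted power iteration, which gives $t_k \leq q^k t_0 + A s_k$.
Summing over the trajectory, we find
\begin{equation*}
	\frac{1}{s_k} = \frac{1}{s_0} + \sum_{j < k} \bigl(\kappa \lambda_1(p_j) + \bigo{1}\bigr) s_j + \bigo{1 + t_0}.
\end{equation*}
For large $\kappa$ every summand is positive, and for small $s_0$ the last term is negligible.
The iterates thus remain close to $\cM$, and $s_k^{-2}$ grows linearly in $k$.

\appendix

\section{CDP dynamics near the manifold of minima} \label{sec:proof}

\subsection{Assumptions and notation}

Let $\cL$ and $K$ be as in Theorem~\ref{thm:main}.
The set $\cK \coloneqq \{p \in \cM : \dist(p, K) \leq 1\}$ is compact, because $\cM$ is closed.
We use two standard facts.
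\begin{itemize}[label = {--}]
	\item \textit{Nearest points} (\cite{DH94}; see \cite[Theorems 1, 2, and C]{LS21}).
	The nearest-point map $\pi$ onto a $C^3$ submanifold $\cM$ is well defined and $C^2$ on an open set $U \supset \cM$.
	For $p \in \cM$, the derivative $D\pi(p)$ is the orthogonal projector onto $T_p\cM$.
	Moreover, $\pi(p + \nu) = p$ for all sufficiently short $\nu \in N_p\cM$, uniformly for $p$ in a compact set.
	\item \textit{Simple eigenvalues} \cite{Mag85}.
	A simple eigenvalue $\lambda$ of a symmetric matrix $X$ and its unit eigenvector $v$ are locally smooth functions of $X$, and $\mathrm{d}\lambda = v^T (\mathrm{d}X) v$.
\end{itemize}
Differentiating $\nabla \cL = 0$ along $\cM$ shows that $\nabla^2 \cL(p)$ vanishes on $T_p\cM$.
So $\lambda_1(p)$ is the simple top eigenvalue of the full Hessian.
Hence $\lambda_1$ and $V \coloneqq v_1 v_1^T$ extend to $C^2$ functions near $\cM$, and
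\begin{equation} \label{eq:eigen}
	\nabla^{\cM} \lambda_1(p) = D\pi(p) \, \nabla^3 \cL(p)[v_1(p), v_1(p)].
\end{equation}
All estimates take place in a fixed compact neighborhood of $\cK$ on which $\pi$, $\log \lambda_1$, and $V$ are $C^2$.
\textit{The constants in $\bigo{\cdot}$ and $\asymp$ depend only on $\cL$ and $\cK$.}
In particular, they do not depend on $\kappa$, $\delta$, or $k$.

For $\theta = p + n \in U \setminus \cM$, define
\begin{equation*}
	s \coloneqq \norm{n}, \qquad
	u \coloneqq \frac{n}{s}, \qquad
	t \coloneqq \frac{\norm{(I - V(p)) u}}{\norm{V(p) u}} \in [0, \infty], \qquad
	b \coloneqq \frac{\nabla^3 \cL(p)[u, u, u]}{6 \lambda_1(p)} = \bigo{1}.
\end{equation*}
A superscript $+$ refers to the image of $\theta$ under \eqref{eq:cdp}, and a subscript $k$ refers to $\theta_k$.
Given $\kappa \geq 1$, call $\theta$ \textit{admissible} if
\begin{equation*}
	p \in \cK \qquad \text{and} \qquad s (\kappa + t) \leq r.
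\end{equation*}
The constant $r \in (0, 1]$ is fixed in the next two lemmas and depends only on $\cL$ and $\cK$.

\subsection{Proof of the main theorem}

\subsubsection{Tubular expansions}

\begin{lemma}[One step] \label{lem:step}
	Let $r$ be small enough, let $\theta$ be admissible, and set $H = H(p)$ and $\beta = 2 \ip{u}{Hu} / \norm{Hu}^2$.
	Then $\theta^+$ is defined and lies in $U \setminus \cM$, and
	\begin{gather}
		p^+ = p + \bigo{s^2}, \qquad s^+ = s + \bigo{s^2}, \qquad u^+ = (I - \beta H) u + \bigo{s}, \label{eq:rough} \\
		p^+ = p - s^2 \nabla^{\cM} \log \lambda_1(p) + \bigo{s^2 (s + t)}, \label{eq:drift} \\
		\frac{1}{s^+} = \frac{1}{s} + 2b + \kappa \lambda_1(p) s + \bigo{s + t}, \qquad b^+ = -b + \bigo{s + t}. \label{eq:reciprocal}
	\end{gather}
\end{lemma}

\begin{proof}
	Write $\lambda = \lambda_1(p)$, $T = \nabla^3 \cL(p)$, $P = D\pi(p)$, $\ell = \cL(\theta)$, and $g = \nabla \cL(\theta)$.
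	Choose $v = \pm v_1(p)$ with $\ip{u}{v} > 0$, and put $\varepsilon = s + \norm{u - v}$.
	Since $t$ is the tangent of the angle between $u$ and $v$, we have $s \leq \varepsilon \leq \min\{3, s + t\}$.
	Admissibility gives $\kappa s \leq 1$.
	By Taylor's theorem at $p$,
	\begin{equation} \label{eq:taylor}
		\ell = \frac{s^2}{2} \ip{u}{Hu} + \frac{s^3}{6} T[u, u, u] + \bigo{s^4}, \qquad
		g = s H u + \frac{s^2}{2} T[u, u] + \bigo{s^3}.
	\end{equation}
	Thus $\norm{g} \asymp s$ and $\kappa \ell = \bigo{s}$, so the stepsize is defined and equals $\eta = \beta + \bigo{s}$.
	Comparing $u$ with $v$ gives
	\begin{equation} \label{eq:leading}
		\eta = \frac{2}{\lambda} + \bigo{\varepsilon}, \qquad
		\ell = \frac{\lambda s^2}{2} + \bigo{s^2 \varepsilon}, \qquad
		\beta H u = 2u + \bigo{\varepsilon}.
	\end{equation}

	\textit{Base point.}
	The vector $\theta^+ - p = n - \eta g$ is $\bigo{s}$, so $\theta^+ \in U$.
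	Split this vector as $\tau + \nu$, with $\tau \in T_p\cM$ and $\nu \in N_p\cM$.
	Since $Pn = PHu = 0$, equations \eqref{eq:taylor}, \eqref{eq:leading}, and \eqref{eq:eigen} give
	\begin{equation*}
		\tau = -\eta P g = -\frac{s^2}{\lambda} P \, T[v, v] + \bigo{s^2 \varepsilon}
		= -s^2 \nabla^{\cM} \log \lambda_1(p) + \bigo{s^2 \varepsilon}.
	\end{equation*}
	In particular, $\tau = \bigo{s^2}$.
	We have $\pi(p + \nu) = p$, and $D\pi = P + \bigo{s}$ on the segment from $p + \nu$ to $\theta^+ = p + \nu + \tau$.
	Therefore
	\begin{equation} \label{eq:split}
		p^+ = p + \tau + \bigo{s^3}, \qquad n^+ = \nu + \bigo{s^3}.
	\end{equation}
	This proves both claims about $p^+$.

	\textit{Distance.}
	By \eqref{eq:split}, $\norm{n^+}^2 = \norm{\nu}^2 + \bigo{s^4} = \norm{n - \eta g}^2 + \bigo{s^4}$.
	Expanding the square and using $\eta \norm{g}^2 = 4 e^{-\kappa \ell} \ell$, as in \eqref{eq:identity}, we obtain
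	\begin{equation*}
		\norm{n^+}^2 = s^2 - 2\eta \Bigl[ \bigl(\ip{g}{n} - 2\ell\bigr) + 2 (1 - e^{-\kappa \ell}) \ell \Bigr] + \bigo{s^4}.
	\end{equation*}
	By \eqref{eq:taylor}, \eqref{eq:leading}, and $\kappa s \leq 1$, the two terms in the bracket are
	\begin{align*}
		\ip{g}{n} - 2\ell & = \bigl(\tfrac12 - \tfrac13\bigr) s^3 \, T[u, u, u] + \bigo{s^4} = \lambda b s^3 + \bigo{s^4}, \\
		2 (1 - e^{-\kappa \ell}) \ell & = 2\kappa \ell^2 + \bigo{\kappa^2 s^6} = \tfrac12 \kappa \lambda^2 s^4 + \bigo{s^3 \varepsilon}.
	\end{align*}
	Insert $\eta = 2/\lambda + \bigo{\varepsilon}$.
	Since $b$, $\kappa s$, and $\varepsilon$ are bounded,
	\begin{equation*}
		\norm{n^+}^2 = s^2 (1 - 2 s h), \qquad \text{where } h = 2b + \kappa \lambda s + \bigo{\varepsilon} = \bigo{1}.
	\end{equation*}
	Hence $s^+ = s + \bigo{s^2} > 0$ and $1/s^+ = 1/s + h + \bigo{s}$, as claimed.

	\textit{Direction.}
	By \eqref{eq:split}, $n^+ = n - \eta g + \bigo{s^2} = s (I - \beta H) u + \bigo{s^2}$.
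	Dividing by $s^+$ completes \eqref{eq:rough}.
	By \eqref{eq:leading}, it follows that $u^+ = -u + \bigo{\varepsilon}$.
	The function $b$ is odd in $u$, and it is Lipschitz in $(p, u)$ because $\cL \in C^4$.
	So $b^+ = -b + \bigo{\varepsilon}$.
\end{proof}

\subsubsection{Alignment}

\begin{lemma}[Alignment] \label{lem:alignment}
	There are $q \in (0, 1)$ and $A > 0$, depending only on $\cL$ and $\cK$, such that if $r$ is small enough, every admissible $\theta$ satisfies
	\begin{equation*}
		t^+ - A s^+ \leq q (t - A s).
	\end{equation*}
\end{lemma}

\begin{proof}
	Since $\norm{Hu}^2 \leq \lambda_1 \ip{u}{Hu}$, we have $a \coloneqq \beta \lambda_1 - 1 \geq 1$.
	For $i \geq 2$ and $\mu = \lambda_i / \lambda_1 \in (0, 1)$,
	\begin{equation*}
		\abs{\beta \lambda_i - 1} = \abs{\mu a - (1 - \mu)} \leq a \max\{\mu, 1 - \mu\} \leq a q_0,
	\end{equation*}
	where $q_0 < 1$ is uniform over $\cK$ by compactness.
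	(If $m = 1$, take $q_0 = 0$.)
	Let $x = \norm{V(p) u}$, so that $\norm{(I - V(p)) u} = xt$.
	By \eqref{eq:rough} and the Lipschitz continuity of $V$, there is a constant $C_1 > 0$ with
	\begin{equation*}
		\norm{V(p^+) u^+} \geq a x - C_1 s, \qquad
		\norm{(I - V(p^+)) u^+} \leq a q_0 x t + C_1 s.
	\end{equation*}
	Divide both bounds by $ax$, and note that $1/(ax) \leq \sqrt{1 + t^2} \leq 1 + t$ and $s(1 + t) \leq r$.
	With $q \coloneqq (1 + q_0)/2$ and $r$ small, this gives
	\begin{equation*}
		t^+ \leq \frac{q_0 t + C_1 s (1 + t)}{1 - C_1 s (1 + t)}
		\leq \frac{(q_0 + C_1 r) t + C_1 s}{1 - C_1 r}
		\leq q t + 2 C_1 s.
	\end{equation*}
	Set $A \coloneqq 4 C_1 / (1 - q)$.
	For small $r$, \eqref{eq:rough} also gives $A s^+ \geq \frac{1 + q}{2} A s = q A s + 2 C_1 s$.
	Subtracting this from the last display proves the lemma.
\end{proof}

\subsubsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
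	The hypotheses give $t_0 \leq 1/\delta$, and so
	\begin{equation} \label{eq:start}
		s_0 (\kappa + t_0) \leq c.
	\end{equation}
	Thus $\theta_0$ is admissible if $c \leq r$.
	We show by induction that every iterate is admissible.
	Suppose that $\theta_0, \dots, \theta_{k-1}$ are.
	Iterating Lemma~\ref{lem:alignment} gives
	\begin{equation} \label{eq:angle}
		t_j \leq q^j t_0 + A s_j \qquad (0 \leq j \leq k).
	\end{equation}
	Add the two relations in \eqref{eq:reciprocal}.
	By \eqref{eq:angle}, the error at step $j < k$ is $\bigo{s_j} + \bigo{q^j t_0}$, so
	\begin{equation} \label{eq:recursion}
		\frac{1}{s_{j+1}} + b_{j+1} = \frac{1}{s_j} + b_j + \gamma_j s_j + \bigo{q^j t_0},
		\qquad \text{where } \gamma_j = \kappa \lambda_1(p_j) + \bigo{1}.
	\end{equation}
	As $\lambda_1$ is bounded above and away from zero on $\cK$, we can fix $\kappa_0 \geq 1$ so that $\gamma_j > 0$ and $\gamma_j \asymp \kappa$ whenever $\kappa \geq \kappa_0$.
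	Define
	\begin{equation*}
		w_k \coloneqq \frac{1}{s_0} + \sum_{j < k} \gamma_j s_j \geq \frac{1}{s_0}.
	\end{equation*}
	Sum \eqref{eq:recursion} over $j < k$, and use the boundedness of $b$ together with \eqref{eq:start}.
	For a constant $C_2$ and any $c \leq 1/(2C_2)$, we get
	\begin{equation*}
		\Bigl\lvert \frac{1}{s_k} - w_k \Bigr\rvert \leq C_2 (1 + t_0) \leq \frac{C_2 c}{s_0} \leq \frac{w_k}{2},
		\qquad \text{hence} \qquad \frac23 \leq s_k w_k \leq 2.
	\end{equation*}
	In particular, $s_k \leq 2 s_0$.
	By \eqref{eq:start} and \eqref{eq:angle}, $s_k (\kappa + t_k) \leq 2c + 4Ac^2$, which is at most $r$ for small $c$.
	Finally, $\theta_k \in K$ and $s_k \leq 1$ imply $p_k \in \cK$.
	So $\theta_k$ is admissible, and the estimates above hold for all $k$.

	Since $s_k w_k \asymp 1$ and $0 < \gamma_k s_k^2 = \bigo{1}$,
	\begin{equation*}
		w_{k+1}^2 - w_k^2 = \gamma_k \bigl(2 s_k w_k + \gamma_k s_k^2\bigr) \asymp \kappa.
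	\end{equation*}
	Therefore $s_k^{-2} \asymp w_k^2 \asymp s_0^{-2} + \kappa k$, which is \eqref{eq:main_rate}.
	By \eqref{eq:angle} and $t_0 s_k^2 \leq 4 t_0 s_0^2 \leq 4c^2$, the error in \eqref{eq:drift} at step $k \geq 1$ is $\bigo{s_k^3 + q^k} = \bigo{k^{-3/2}}$.
	This is \eqref{eq:main_drift}.
\end{proof}

\subsection{Convergence along the manifold}

The main theorem is now proved.
Its estimates also give the finer conclusions of \cite[Theorem A.3]{CAH26}.

\begin{corollary}[Convergence] \label{cor:convergence}
	In the setting of Theorem~\ref{thm:main}, with $\kappa_0$ large enough, the following hold.
	\begin{enumerate}
		\item $\nabla^{\cM} \lambda_1(p_k) \to 0$.
		If the $p_k$ stay in a compact subset of $\cM$ that contains exactly one critical point $p_\star$ of $\lambda_1|_{\cM}$, then $\theta_k \to p_\star$.
		\item For all large $k$, we have $t_k = \bigo{s_k}$, the left side of \eqref{eq:main_drift} is $\bigo{s_k^3}$, and $s_k^2 - s_{k+2}^2 \asymp \kappa s_k^4$.
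	\end{enumerate}
\end{corollary}

\begin{proof}
	(1) Let $G_k = \nabla^{\cM} \log \lambda_1(p_k)$, so that $p_{k+1} - p_k = -s_k^2 G_k + \bigo{k^{-3/2}}$.
	Since $\log \lambda_1$ is $C^2$ and $\nabla^{\cM} \log \lambda_1$ is Lipschitz on $\cK$,
	\begin{align*}
		\log \lambda_1(p_{k+1}) - \log \lambda_1(p_k) & = -s_k^2 \norm{G_k}^2 + \bigo{k^{-3/2}}, \\
		\norm{G_{k+1}}^2 - \norm{G_k}^2 & = \bigo{s_k^2 \norm{G_k}^2 + k^{-3/2}}.
	\end{align*}
	Summing the first line gives $\sum_k s_k^2 \norm{G_k}^2 < \infty$.
	The second line then shows that $\norm{G_k}^2$ converges.
	The limit is $0$, because $\sum_k s_k^2 = \infty$ by \eqref{eq:main_rate}.
	So every limit point of $(p_k)$ is critical, and the claim follows from $s_k \to 0$.

	(2) By the lower bound in \eqref{eq:main_rate}, eventually $q^k t_0 \leq s_k$.
	The first two claims then follow from \eqref{eq:angle} and \eqref{eq:drift}.
	Applying \eqref{eq:reciprocal} at $k$ and $k + 1$ gives
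	\begin{equation*}
		\frac{1}{s_{k+2}} - \frac{1}{s_k} = \kappa \lambda_1(p_k) s_k + \kappa \lambda_1(p_{k+1}) s_{k+1} + \bigo{s_k} \asymp \kappa s_k.
	\end{equation*}
	Multiplying by $s_k s_{k+2} (s_k + s_{k+2}) \asymp s_k^3$ gives the third claim.
\end{proof}

\begin{remark}[Other formulations] \label{rem:scope}
	We used the hypotheses on $\cL$ only near $\cK$, and confinement to $K$ only to ensure $p_k \in \cK$.
	We used the damping factor only through its expansion $1 - \kappa \ell + \bigo{\kappa^2 \ell^2}$.
	The proofs therefore apply unchanged when the base points are assumed to stay in a given compact set $\cK \subset \cM$, and also to the factor $1/(1 + \kappa \ell)$.
	This is the setting of \cite[Theorem A.3]{CAH26}.
	That theorem assumes a positive lower bound on $\lambda_1 \ip{u_0}{v_1}^2 / \ip{u_0}{H u_0}$, which gives one on $\abs{\ip{u_0}{v_1}}$.
	It states the drift using the Riemannian exponential map of a $C^5$ manifold.
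	That form follows from ours, since $\exp_p^{-1}(p^+) = D\pi(p)(p^+ - p) + \bigo{\norm{p^+ - p}^2}$ and $p^+ - p = \bigo{s^2}$.
\end{remark}

\end{document}
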